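# The Value of a *Magic: The Gathering* Position is $\Game\Pi^0_2$-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known undecidability proofs for *Magic: The Gathering* use positions in which nothing is hidden. We ask what a concealed card does to the complexity of the game. Score a win as $1$, a loss as $-1$, and a drawn or endless game as $0$. The *value* of a position is the supremum of the expected scores that a designated player can guarantee. We construct positions whose only lasting secret is the location of one card and whose value is either $0$ or $-1/2$. Deciding whether it is $0$ is $\Game\Pi^0_2$-complete, that is, exactly as hard as solving computable Büchi games on the integers. We prove a matching upper bound for a broad class of games, whose main restrictions are that the rules are arithmetical and that each secret choice of the opponent has finitely many options. If, in addition, the opponent has no private information, the value is computable from a strictly weaker oracle, the $\omega$-th iterate of the hyperjump. One *Magic* position without hidden cards has a value of exactly that degree.

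## I. Introduction

*Magic: The Gathering* is a two-player card game in which each player's hand is concealed from the other. Churchill, Biderman and Herrick [1] embedded a Turing machine in it, so that one player wins if the machine halts and the game is drawn if it does not. They emphasise that their construction needs neither chance nor hidden information.

In this paper we ask whether those features make the game any harder. Once they are present, the natural measure of a position is the expected score that a player can secure. Call the players Alice and Bob. Alice scores $1$ for a win, $-1$ for a loss, and $0$ for a draw. **Throughout, a game that never ends counts as a draw.** The *value* of a position $P$ is

$$\operatorname{val}(P)=\sup_\sigma\inf_\tau u(\sigma,\tau),$$

where $u$ is Alice's expected score and $\sigma,\tau$ range over all randomised strategies of Alice and Bob.

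In a *Büchi game*, two players take turns naming natural numbers. Some finite sequences are *marked*, according to a primitive recursive rule. The first player wins if the play has infinitely many marked initial segments. Deciding whether she has a winning strategy is complete for the class $\Game\Pi^0_2$. Our construction gives the following theorem.

**Theorem 1.** *From a Büchi game one can compute a* Magic *position $P$, with only three cards in hands and libraries, such that $\operatorname{val}(P)=0$ if the first player wins the Büchi game and $\operatorname{val}(P)=-1/2$ otherwise. On these positions, deciding whether $\operatorname{val}(P)\ge 0$ is $\Game\Pi^0_2$-complete.*

Our upper bounds hold for *admissible* families of positions, defined in Section II. The main requirements are arithmetical rules and finitely many options in each of Bob's secret choices. The positions we construct are admissible. We do not prove that the whole of *Magic* is.

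**Theorem 2.** *For every admissible family, the relations $\operatorname{val}(P)>c$ and $\operatorname{val}(P)\ge c$, with $c$ rational, are in $\Game\Pi^0_2$.*

The hidden card is essential. Let $\mathcal O_\omega$ be the join of the finite iterates of the hyperjump.

**Theorem 3.** *For every admissible family in which Bob has no private information, $\operatorname{val}(P)$ is computable from $\mathcal O_\omega$, uniformly in $P$. There is a* Magic *position with empty hands and libraries whose value is Turing equivalent to $\mathcal O_\omega$. The problem in Theorem 1 is strictly harder than $\mathcal O_\omega$.*

### A. Previous Work

The authors of [1] conjectured that optimal play is at least as hard as $0^{(\omega)}$, and asked whether a real game could be harder still. Biderman [2] established hardness at every level of the arithmetical hierarchy, again without chance or hidden information. Yin and Churchill [3] embedded a programming language with player input, which lets *Magic* host games of perfect information. The strongest bound we know in the literature on trading card games is due to Nicolosi, Pisciotta and Bresolin [4]. They show that deciding whether a given *Yu-Gi-Oh!* strategy wins is $\Pi^1_1$-complete, and expect the same for *Magic*. That is the level of a single hyperjump.

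Games in which endless play pays zero go back to Everett [5]. Our hidden card resembles the single bullet of a silent duel [6]. Our upper bounds adapt Martin's method of having a player announce continuation values [7] (see also [8]). They also use the breakpoint construction of Miyano and Hayashi [9] and the betting argument behind Dubins' upcrossing inequality [10].

### B. Our Contribution

We determine the complexity of the value for admissible positions, both with and without secrets. Both answers lie above every finite iterate of the hyperjump. The reason is that a draw lies strictly between a win and a loss: if only winning counts, the problem falls back to $\Pi^1_1$ (Proposition 4). The main new device is a secret, irreversible bet. It enforces a condition of the form "infinitely often", although every win and loss occurs at a finite time.

### C. Overview

Section II gives definitions. Section III proves the lower bounds using an idealised referee, and Section IV builds that referee from cards. Section V proves the upper bounds. Section VI discusses consequences and playability.

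## II. Preliminaries

A *position* is a finite game state, with numbers written in binary as in [1]. Players remember what they have seen, and copies of a card are indistinguishable. We ignore concessions, which never help.

### A. Complexity Classes

Let $W$ be the set of codes of Büchi games won by the first player. The class $\Game\Pi^0_2$ consists of the sets many-one reducible to $W$. In every Büchi game one player has a winning strategy [11]. By a theorem of Solovay, which we do not need, the complements of $\Game\Pi^0_2$ sets are exactly the $\Sigma^1_1$-inductive sets [12].

Let $\Phi_e$ be the $e$-th oracle machine. The *hyperjump* of a set $Z$ is

$$H(Z)=\{e:\Phi_e^{Z,f}\text{ halts for every }f:\mathbb N\to\mathbb N\}.$$

It is $\Pi^1_1(Z)$-complete, uniformly in $Z$ [12]. Put $\mathcal O_0=\emptyset$, $\mathcal O_{n+1}=H(\mathcal O_n)$ and $\mathcal O_\omega=\{\langle n,e\rangle:e\in\mathcal O_n\}$, using a pairing bijection with $\langle n,e\rangle\ge n$. To compute a real number means to approximate it to any requested precision.

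### B. Admissible Families

A position determines a countable tree of histories. Each move belongs to Alice, Bob or chance. It emits a public signal and possibly private signals. The *transcript* is the sequence of public signals. A player's *view* consists of the transcript, that player's private signals and that player's own moves. A family of positions is *admissible* if the following hold.

- **(A1)** The transcript determines who moves next, and whether and how the game has ended. The mover's view determines a nonempty set of legal moves and the signals each emits. Chance moves have finitely many outcomes, with rational probabilities.
- **(A2)** At each of Bob's views, each public signal is emitted by only finitely many of his legal moves.
- **(A3)** All these data are arithmetically definable, uniformly in the position.

Information that a move uncovers is delivered by a following chance move, which may be deterministic. When both players secretly choose numbers that are then revealed, we list Alice's choice first as a secret move and Bob's second as a public one. Such choices therefore satisfy (A2). Bob *has no private information* if the transcript determines his view.

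### C. Previous *Magic* Machines

From [1] we take token copies of permanents and three editing cards. **Artificial Evolution** replaces creature types, **Glamerdye** replaces colour words, and **Prismatic Lace** changes colours. We also use **Menacing Ogre**, which appears in [1] only as an encoding problem. **Ageless Entity** was used for input in [2].

Our processor is an instance of the Waterfall Model of ais523 [13]. As we recall, the idea of running that model with **Hungry Lynx** and **Rotlung Reanimator** comes from the same author's forum posts. We verify the version we need below.

We use one theorem of Korec [14], in the form given in [15]. A *test* instruction decrements a register if it is positive, and branches on whether it was. There is a machine $U$ with registers $R_0,\dots,R_7$, nine increments and thirteen tests, with the following property. From a program for a partial computable $F$ one can compute a number $e_F$ such that $U$, started with $R_1=e_F$, $R_2=x$ and the other registers zero, halts exactly when $F(x)$ is defined, and then has $R_0=F(x)$.

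## III. An Overview of the Construction

### A. The Referee

A *script* is a computer program that referees a game. It can *ask* either player to name a natural number in public, *toss* a fair public coin, or declare a winner. If it never declares one, the game is drawn.

A script may also use three cards, namely one *ticket* and two identical *blanks*. Bob starts with the ticket and a blank in his hand, and the other blank is his library. There are three card operations.

- *Hide.* Bob secretly puts a card of his choice from his hand on top of his library.
- *Sort.* Bob secretly reorders his library.
- *Show.* The top card of the library is revealed to the players and the script. A blank goes to Bob's hand. The ticket is set aside for good.

**Lemma 1.** *From a script one can compute a* Magic *position with the same value, whose hands and libraries contain only the script's cards. These positions form an admissible family. If the script uses no cards, Bob has no private information.*

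We prove this in Section IV, after deriving the lower bounds from it.

### B. The Ticket

*Proof of Theorem 1.* Given a Büchi game, consider the script whose $n$-th round is as follows.

1. **Move.** Ask Alice if $n$ is odd, and Bob if $n$ is even, for a number $x_n$.
2. **Lottery.** Hide, then toss. On heads, show; if the card is the ticket, Bob wins. On tails, sort and then show; if the card is the ticket, Alice wins.
3. **Audit.** If $(x_1,\dots,x_n)$ is marked, show. If that card is the ticket, Alice wins, and if it is a blank, hide.

Between these steps the library contains exactly one card. The ticket never returns to Bob's hand, so he hides it at most once. Let $L$ be the event that he hides it in a lottery. He wins exactly when $L$ occurs and the toss immediately afterwards is heads. Hence, under any strategies,

$$\Pr(\text{Bob wins})=\tfrac12\Pr(L).$$

If he never hides the ticket, the game is drawn. The value therefore lies in $[-1/2,0]$.

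Suppose the first player wins the Büchi game, and let Alice follow a winning strategy. After $L$ and tails, the ticket stays in the library. Unless Alice wins sooner, another audit takes place and finds it. So $\Pr(\text{Alice wins})\ge\frac12\Pr(L)$, and the value is $0$.

Suppose instead that the second player wins, and fix any strategy $\sigma$ for Alice. Let $\tau_\infty$ follow a winning strategy in the Büchi game and always hide blanks. Under $(\sigma,\tau_\infty)$ every play has finitely many audits. Thus the probability $p_N$ of an audit in round $N$ or later tends to $0$.

Let $\tau_N$ agree with $\tau_\infty$, except that it hides the ticket in lottery $N$ and from then on always sorts a blank to the top. Run both strategies against $\sigma$ with the same tosses and the same random choices by Alice. Her observations coincide until the game against $\tau_N$ ends. That game can end only by heads in lottery $N$, or by an audit in round $N$ or later. Hence $u(\sigma,\tau_N)\le-\frac12+p_N$, and the value is $-1/2$.

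Lemma 1 turns the script into a position. ∎

### C. Playing Without the Ticket

Say that a script without cards is *worth* $v$ if Alice has a strategy guaranteeing at least $v$ and Bob has one holding her to at most $v$. Its *mirror*, with the players exchanged, is then worth $-v$. A script can *pay* any dyadic rational $r\in[-1,1]$ by tossing coins and declaring Alice the winner with probability $(1+r)/2$, and Bob otherwise.

**Lemma 2.** *One can compute scripts $S(n,e)$ without cards that are worth $4^{-n}$ if $e\in\mathcal O_n$ and $-4^{-n}$ otherwise. There is also a single script without cards whose value computes $\mathcal O_\omega$.*

*Proof.* Let $S(0,e)$ declare Bob the winner. For the inductive step put $\delta=4^{-n}$, and let the script $S'$ simulate $\Phi_e^{\mathcal O_n,f}$ as follows.

Bob supplies each value of $f$ when it is first needed. He also answers each query "is $m\in\mathcal O_n$?", and Alice may dispute his answer. A disputed "no" ends the simulation and starts $S(n,m)$. A disputed "yes" starts its mirror instead. A dispute is therefore worth $\delta$ if Bob lied and $-\delta$ if he did not. If the simulated machine halts, $S'$ pays $\delta$.

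By disputing exactly the lies, Alice guarantees at least $0$, and at least $\delta$ if $e\in\mathcal O_{n+1}$. Bob can always hold her to $\delta$. If $e\notin\mathcal O_{n+1}$, he holds her to $0$ by answering truthfully and supplying an $f$ on which the machine runs forever. So $S'$ is worth $\delta$ or $0$ according to whether $e\in\mathcal O_{n+1}$. Let $S(n+1,e)$ toss a coin, run $S'$ on heads, and pay $-\delta/2$ on tails. It is worth $\pm\delta/4$, as required.

For the single script, choose $j=\langle n,e\rangle$ with probability $2^{-j-1}$ by tossing until the first head. Then run $S(n,e)$ with probability $4^{n-j-1}$, and otherwise run forever. This is worth $\sum_j s_j8^{-j-1}$, where $s_j=1$ for $j\in\mathcal O_\omega$ and $s_j=-1$ otherwise. Each term is seven times as large as the sum of the absolute values of all later terms. The signs can therefore be read off in turn from approximations to the sum. ∎

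## IV. The Full Construction

We now prove Lemma 1.

### A. The Clocks

The machine stores its state in the toughness of creatures called *clocks*, each of which has a *key* creature type. Eight clocks are the nontoken cards of Table I, controlled by their owners. The two Entities will be registers, and we call the other six *devices*.

The remaining 131 clocks are black tokens controlled by Bob. They have distinct types, chosen to avoid Wall, Cat, Rat, Zombie, Cleric and all types of the cards in Table I. *Magic* has more than 200 creature types, so this is possible. No clock is white.

**Table I. Clocks that are cards**

| Card | Owner | Key | Relevant effect |
|---|---|---|---|
| **Ageless Entity** | one each | Elemental | When its controller gains life, it gets that many +1/+1 counters. |
| **Phage the Untouchable** | one each | Minion | If it enters without being cast from hand, its controller loses. |
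| **Menacing Ogre** | Bob | Ogre | On entry, both players secretly choose numbers and reveal them. Each player with the highest number loses that much life. If Bob is such a player, it gets two +1/+1 counters. |
| **Sadistic Augermage** | Bob | Wizard | When it dies, each player puts a card from their hand on top of their library. |
| **Sage Owl** | Bob | Bird | On entry, Bob looks at and reorders the top four cards of his library. |
| **Coiling Oracle** | Bob | Snake | On entry, Bob reveals his top card. A land goes onto the battlefield, and any other card goes to his hand. |

The ticket is **Radiant Fountain**, a land that gains its controller 2 life when it enters. The blanks are **Grizzly Bears**. Alice's hand and library are empty. Table II lists the supporting permanents.

**Table II. Supporting permanents**

| Card | Controller | Purpose |
|---|---|---|
| **Midnight Banshee**, edited | Bob | In Bob's upkeep, puts a −1/−1 counter on each *nonwhite* creature. |
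| **Lifeline** | Bob | Returns a creature card that dies, under its owner's control, at the next end step. |
| **Null Chamber** | Bob | Names the ticket and the blanks, so they cannot be played. |
| 2 **Exquisite Blood** | each | When the opponent loses life, each copy gains its controller that much life. |
| **Phyrexian Unlife** | each | Nobody loses for having 0 or less life. |
| **Dragon Appeasement** | each | Draw steps are skipped. |
| **Blazing Archon** | each | Nobody can attack. |
| **Ivory Mask** | each | Players cannot be targeted. |

For each clock $i$ we will specify an integer vector $d_i$, indexed by the clocks, with all entries at least $-5$ and with $d_i(i)\ge0$. Write $[i]$ for the key of $i$. We add three kinds of permanent.

- For each token clock $i$, Bob has a **Rotlung Reanimator** edited so that whenever an $[i]$ dies, he creates a 2/2 black $[i]$.
- For distinct clocks $i,j$, the controller of $j$ has $5+d_i(j)$ copies of **Hungry Lynx**. Its ability "Whenever a Rat dies, put a +1/+1 counter on each Cat you control" is edited by replacing Rat with $[i]$ and Cat with $[j]$.
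- There are enough copies of **Shared Triumph** (creatures of the chosen type get +1/+1) that clock $i$ enters with toughness exactly $5+d_i(i)$.

The two Entities share a key, as do the two Phages. Such twins receive counters separately, because a Lynx serves only its controller. Their vectors will agree outside the pair, have equal diagonal entries, and vanish on the other twin. We therefore use just one set of Lynxes for the death of either twin, including five Lynxes serving each twin. The twin that has died is in the graveyard and receives nothing.

Every creature other than the clocks is made white, so it never dies. The edits give some of these creatures key types, so they collect harmless counters. A Lynx also grants protection, which is irrelevant here, and has an end-step ability, which has no legal target because of the Masks. The only activated ability that can appear is the Fountain's mana ability, and there is nothing to spend mana on.

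In each of Bob's upkeeps, every clock loses one toughness. Suppose a single clock $i$ reaches zero. It dies, and we say it *fires*. Every other clock $j$ gains $5+d_i(j)$ toughness. Clock $i$ returns during the same turn with toughness $5+d_i(i)$, through its Reanimator or through Lifeline. If it is a device, its effect occurs once during that turn. The order of simultaneous triggers affects none of this.

Write the toughness of clock $j$ as $y_j+t$, where $t$ is an offset common to all clocks, and call $y_j$ its *level*. The offset absorbs the Banshee's counters and the constant 5. Apart from device effects, and as long as the lowest level is unique, the board follows one rule: **the clock $i$ of lowest level fires, and $y$ becomes $y+d_i$.**

### B. Running a Register Program

Our program has increments, tests, calls to devices, and one instruction that *repairs* the Ogre by lowering its level by 2. There is a clock for each register and each instruction. Each test $q$ has two further clocks $q^+$ and $q^0$. In Table III a clock's name denotes its unit vector, and $Q$ is the sum of $q^+$ over all tests $q$.

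**Table III. The vectors**

| Clock | Vector |
|---|---|
| $q$: increment $R$, go to $p$ | $4q-4p+2R$ |
| $q$: repair the Ogre, go to $p$ | $4q-4p-2\,\mathrm{Ogre}$ |
| $q$: call device $D$, go to $p$ | $4q-4p-5D$ |
| $q$: test $R$, go to $p$ if positive and $p'$ if zero | $4q-3q^+-2q^0-4R$ |
| $q^+$ for that test | $3q^++2q^0+2R-4p$ |
| $q^0$ for that test | $3q^++2q^0-2Q-4p'$ |
| register $R$ | $4R+2Q$ |
| device $D$ | $5D$ |

We maintain the following invariant. When instruction $q$ is due, its clock has level 0, a register holding $r$ has level $4+2r$, and every other clock has level 4. The one exception is an Ogre awaiting repair, which has level 6 and is not called until repaired. Initially we arrange the invariant with $t=20$, using +1/+1 counters.

Increments and repairs preserve the invariant directly. A call puts $D$ at level $-1$ and $p$ at level 0. So $D$ fires and returns to level 4 before $p$ fires.

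A test puts $(q^+,q^0,R)$ at levels $(1,2,2r)$, with all other clocks at level 4 or more. There are two cases.

- If $r>0$, then $q^+$ fires. The three levels become $(4,4,4+2(r-1))$, and $p$ drops to 0.
- If $r=0$, then $R$ fires. The three levels become $(3,2,4)$, and the plus-clocks of the other tests rise to 6. Next $q^0$ fires, which returns all auxiliary clocks to 4 and drops $p'$ to 0.

In every case the lowest level is unique, so the board executes the program.

### C. The Driver

Creature types are limited, so we use one fixed program. Its registers are $R_0,\dots,R_7$, a register $G$ holding a number $e_F$, a scratch register, and the Entities $E_A$ of Alice and $E_B$ of Bob. It has nine *commands*: test $E_A$, test $E_B$, repair the Ogre, or call one of the six devices. It repeats the following loop.

1. Copy $G$ into $R_1$, restoring $G$ from the scratch register (2 tests, 3 increments).
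2. Run $U$ (13 tests, 9 increments).
3. Clear $R_1,\dots,R_7$ (7 tests).
4. Write $R_0=9s+k$ with $0\le k<9$. Empty $R_0$ through a cycle of nine tests, adding 2 to $R_2$ after each full cycle (9 tests, 2 increments). The exit taken identifies $k$.
5. Execute command $k$. If it is a successful test, add 1 to $R_2$ (2 tests, 1 increment, 1 repair, 6 calls).

There are 33 tests, 22 other instructions and 10 token registers. This accounts for the $3\cdot33+22+10=131$ token clocks.

After each pass, $R_2$ holds twice a state $s$ plus an answer bit. The function $F$ maps this number to the next state and command. By choosing $F$, we can therefore run any algorithm that issues commands and reads the results of its tests. If $F$ diverges, the game runs forever.

### D. Carrying Out a Script

To declare a winner, call the loser's Phage. To hide, call the Augermage. To sort, call the Owl. To show, call the Oracle and then test $E_B$. The ticket gives Bob 2 life and so adds 1 to that register, while a blank adds nothing.

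Questions and tosses use the Ogre. Suppose Alice names $a$ and Bob names $b$. Alice loses $a'$ life and Bob loses $b'$, where

$$a'=\begin{cases}a&a\ge b\\0&a<b,\end{cases}\qquad b'=\begin{cases}b&b\ge a\\0&b<a.\end{cases}$$

The copies of Exquisite Blood give Bob $2a'$ life and Alice $2b'$ life. Both Entities are on the battlefield, since only one clock fires in a turn. So $a'$ is added to $E_B$ and $b'$ to $E_A$. The algorithm empties both registers and learns $(a',b')$. It repairs the Ogre exactly when $b\ge a$, which is equivalent to "$b'>0$ or $a'=0$". It then proceeds as follows, where a player who *forfeits* is declared the loser.

- *Ask Alice.* If $b'>0$, Bob forfeits. Otherwise the answer is $a'$, which equals $a$. Asking Bob is symmetric.
- *Toss.* If $a'\ge2$, Alice forfeits. Otherwise, if $b'\ge2$, Bob forfeits. Otherwise $a'=a$ and $b'=b$ are bits, and the result is their sum modulo 2.

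This defines the position $P$ for a script $S$. Its rules are computable. With the ordering convention of Section II, Bob's only secret moves are hiding and sorting, which have finitely many options. So the family is admissible, and without cards Bob has no private information.

It remains to compare values. Given a script strategy $\pi$, let $\hat\pi$ be the *Magic* strategy that uses $\pi$ for answers and card choices, names 0 when the opponent is asked, and names a fresh uniform bit at each toss. It makes all immaterial choices in a fixed way and ignores those of the opponent.

Against $\hat\pi$, a player either forfeits or obtains the intended result of each operation. In particular, tosses are fair. Everything that player sees is determined by their own choices and their information in the script. For example, the opponent's bit is their own bit plus the result of the toss. So any *Magic* strategy $\rho$ can be simulated privately in the script game. This gives a script strategy $\rho^*$, which continues arbitrarily if $\rho$ forfeits. For the player using it, $\rho^*$ against $\pi$ does at least as well as $\rho$ against $\hat\pi$. Therefore

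$$\operatorname{val}(P)\ge\sup_\pi\inf_\tau u(\hat\pi,\tau)\ge\sup_\pi\inf_\tau u(\pi,\tau^*)\ge\operatorname{val}(S),$$

$$\operatorname{val}(P)\le\sup_\sigma\inf_\pi u(\sigma,\hat\pi)\le\sup_\sigma\inf_\pi u(\sigma^*,\pi)\le\operatorname{val}(S).$$

This proves Lemma 1. ∎

The same proof works for any scoring in which a draw is worth at least a loss and at most a win.

## V. The Upper Bounds

Fix a position in an admissible family. Pad finished games with dummy moves, so that every play is infinite. Let $g$ be Alice's score if the game has ended, and 0 otherwise. It is a function of the transcript. Along each play it is eventually equal to the final score $g_\infty$.

### A. Certificates

Call $\sigma$ *finitary* if each of its mixed moves has finite support and rational probabilities. Changing the mixed moves at each depth $n$ by at most $\varepsilon2^{-n}$ in total variation changes every expected score by at most $4\varepsilon$. So finitary strategies suffice in the definition of the value.

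Fix a finitary $\sigma$. The *weight* of a history is the product of the probabilities of the moves of Alice and chance in it. The weight $w(\beta)$ of a view $\beta$ of Bob is the total weight of the histories that produce it. Call $\beta$ *live* if $w(\beta)>0$. By (A2) and induction, each transcript has only finitely many histories of positive weight, and hence finitely many live views.

The live views form a tree with root $\beta_0$. Where Bob moves, he chooses a child. Elsewhere the child $\beta'$ of $\beta$ occurs with probability $w(\beta')/w(\beta)$. This holds for every strategy of Bob, since the probability of his own moves depends only on his view.

Call a function on this tree a *submartingale* if it is at most its value at every child where Bob moves, and at most its expected value over the children elsewhere. Define *supermartingales* by reversing the inequalities. A *certificate* for $\sigma$ is a submartingale $\varphi$ with values in $\mathbb Q\cap[-1,1]$ such that, on **every** infinite branch, $\varphi\le g$ infinitely often.

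**Lemma 3.** *We have $\operatorname{val}(P)>c$ if and only if some finitary $\sigma$ has a certificate with $\varphi(\beta_0)>c$. The certificate can be chosen with $\varphi\le g$ wherever the game has ended.*

*Proof.* Take a certificate and any $\tau$, and let $\beta_n$ be Bob's view after $n$ moves. The bounded submartingale $\varphi(\beta_n)$ converges almost surely, and its limit is at most $g_\infty$. So $u(\sigma,\tau)\ge\varphi(\beta_0)$, which proves one direction.

Conversely, suppose $\operatorname{val}(P)>c$. For a finitary $\sigma$, let $V(\beta)$ be the infimum of Alice's expected score over Bob's strategies from $\beta$. This is a submartingale. Choose $\sigma$ and $\varepsilon>0$ with $V(\beta_0)>c+7\varepsilon$, and put

$$C=\{\beta:V(\beta)>g(\beta)+\varepsilon\}.$$

From any starting view and under any $\tau$, Lévy's theorem gives $V(\beta_n)\le\mathbb E[g_\infty\mid\beta_n]\to g_\infty$ almost surely. So the play almost surely leaves $C$. We must also handle the exceptional branches that stay in $C$.

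*Claim.* For each view $\gamma$ and each $\delta>0$, there is a supermartingale $\psi$ on the subtree at $\gamma$, with values in $[0,1]$ and $\psi(\gamma)\le\delta$, that is eventually 1 on every branch from $\gamma$ lying wholly in $C$.

To prove this, drop the condition $\psi(\gamma)\le\delta$ and let $m(\gamma)$ be the infimum of the possible values $\psi(\gamma)$. Constant functions show that $m\le1$, and that $m=0$ outside $C$. Now glue together nearly optimal functions for the children of a view. This shows that $m$ is at most its supremum over the children where Bob moves, and at most its expectation over the children elsewhere.

Suppose $m(\gamma)>0$. Starting from $\gamma$, Bob can choose children so that his move at step $n\ge0$ lowers $m$ by at most $m(\gamma)2^{-n-2}$. Stop the play when it leaves $C$. The expectation of $m$ then remains at least $m(\gamma)/2$. Since $m\le 1$ and $m$ vanishes outside $C$, the play stays in $C$ forever with probability at least $m(\gamma)/2$. This contradiction proves the claim.

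For each $\gamma\in C$, take such a function $\psi_\gamma$ with $\psi_\gamma(\gamma)\le\varepsilon2^{-|\gamma|}$, where $|\gamma|$ is the depth. Define

$$\Psi(\beta)=\sum_{\gamma\preceq\beta,\ \gamma\in C}\psi_\gamma(\beta)+\sum_{n>|\beta|}\varepsilon2^{-n}.$$

This is a supermartingale, because the second sum pays for each new term of the first. Also $\Psi(\beta_0)\le2\varepsilon$. By concavity $\min(\Psi,1)$ is a supermartingale too. Hence

$$\varphi_0=V-\varepsilon-2\min(\Psi,1)$$

is a submartingale with $\varphi_0(\beta_0)>c+2\varepsilon$.

Outside $C$, and in particular wherever the game has ended, $\varphi_0\le g$. On a branch that eventually stays in $C$, we eventually have $\Psi\ge1$, and so $\varphi_0<-1\le g$. Thus $\varphi_0\le g$ infinitely often on every branch.

Finally, lower each $\varphi_0(\beta)$ to a rational number, by an amount between $\varepsilon2^{-|\beta|}$ and $2\varepsilon2^{-|\beta|}$. A parent is lowered at least as much as its children, so the result is a submartingale. Its maximum with $-1$ is the required certificate. ∎

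### B. Checking a Certificate

*Proof of Theorem 2.* We define a game of perfect information in which Prover builds $\sigma$ and $\varphi$ along a transcript chosen by Refuter. Prover first announces $\varphi(\beta_0)>c$. All her values lie in $\mathbb Q\cap[-1,1]$. Each round extends the transcript by one signal.

- If Bob is to move, Refuter names a signal that some move from a current live view emits. Prover assigns values to the finitely many resulting live views, each at least the value of its parent.
- Otherwise Prover acts first. If Alice is to move, Prover announces a finitary mixed move for each of Alice's current views of positive weight. She then assigns values to the finitely many live children of Bob's current live views, obeying the submartingale inequalities. Refuter names a signal of positive weight.

A player who moves illegally loses. Refuter's moves are exactly the transcript, and every view determines its transcript. So the legal strategies of Prover correspond to pairs consisting of a finitary $\sigma$ and a rational submartingale $\varphi$ in $[-1,1]$ with $\varphi(\beta_0)>c$.

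To check the remaining condition, we maintain a set $D_n$ of *waiting* views. Put $D_{-1}=\emptyset$. Let $D_n$ consist of the live views with the current transcript of length $n$ that satisfy $\varphi>g$ and, unless $D_{n-1}$ is empty, have their parent in $D_{n-1}$. Mark round $n$ if $D_n$ is empty. Prover wins if infinitely many rounds are marked.

If rounds $n<n'$ are consecutive marks, then every branch over the chosen transcript has $\varphi\le g$ at some depth in $(n,n']$. If there are only finitely many marks, König's lemma, applied to the finite sets $D_n$, gives a branch on which eventually $\varphi>g$. So Prover's winning strategies correspond exactly to certificates. By Lemma 3, she wins if and only if $\operatorname{val}(P)>c$.

By (A3), legality and marks in this game are arithmetical. To make them primitive recursive, let each player assert that their move is legal, and let Prover assert the marks. The opponent may dispute any assertion. A dispute ends the main game, and is settled by the finite game in which the players choose the quantified variables of the disputed sentence. True assertions can be defended and false ones refuted, so the winner is unchanged.

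We have computed a Büchi game for "$\operatorname{val}(P)>c$". For "$\operatorname{val}(P)\ge c$", let Refuter first name $k\ge1$, and then play the game for $c-1/k$. ∎

### C. An Opponent Without Secrets

*Proof of Theorem 3.* Fix a rational $\varepsilon\in(0,1)$, and choose $k$ with $\varepsilon\,(2/(2-\varepsilon))^k\ge1$. We first show that, at a cost of $3\varepsilon$, a certificate needs at most $k$ excursions above $g$ on each branch.

Suppose $\operatorname{val}(P)>c+3\varepsilon$. Lemma 3 gives a certificate $\varphi$ with $\varphi(\beta_0)>c+3\varepsilon$ and with $\varphi\le g$ wherever the game has ended. Along each branch, define *debts* as follows. If no debt is running and fewer than $k$ have started, a debt starts at any view with $\varphi>g+\varepsilon$. It includes all later views up to, but not including, the first with $\varphi\le g$. Every debt is finite. Debts start only before the game ends, where $g=0$.

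Put $K(\beta_0)=\varepsilon$. For a child $\beta'$ of $\beta$, put

$$K(\beta')=K(\beta)\,\frac{2-\varphi(\beta')}{2-\varphi(\beta)}$$

if $\beta$ is in debt, and $K(\beta')=K(\beta)$ otherwise. Since $2-\varphi$ is a positive supermartingale, so is $K$. Each debt completed before the game ends multiplies $K$ by at least $2/(2-\varepsilon)$. After $k$ such debts, $K\ge1$ forever. Therefore

$$\varphi'=\max\{-1,\ \varphi-\varepsilon-2\min(K,1)\}$$

is a rational submartingale with $\varphi'(\beta_0)>c$, and $\varphi'\le g$ at every view not in debt.

When Bob has no private information, each transcript has at most one live view, so Refuter follows a single branch. Replace the marks in the previous game by the following rule. Prover labels each view reached as in debt or not. Outside debts her value must be at most $g$. She may start at most $k$ debts, and she loses if one never ends.

If she has a winning strategy, it gives a certificate, so $\operatorname{val}(P)>c$. If $\operatorname{val}(P)>c+3\varepsilon$, she wins by using $\varphi'$.

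The label changes at most $2k$ times, and $\mathcal O_1$ computes the rules. Suppose an oracle $Z$ computes the rules and decides the winner from all states with fewer than $j$ changes remaining. From a state with $j$ changes remaining, play until the next change is an open or closed game computable from $Z$. The closed player wins such a game if and only if some strategy avoids defeat at every finite stage. This is a $\Sigma^1_1(Z)$ statement, so $H(Z)$ decides it.

By induction, $\mathcal O_{2k+2}$ decides the winner, uniformly. Trying all $c$ in a grid of mesh $\varepsilon$ locates the value to within $4\varepsilon$. This proves the first assertion. Together with Lemmas 1 and 2, it proves the second.

For the third, apply Theorem 2 to the positions for $S(n,e)$ and their mirrors. This computes Büchi games for the statements "$j\in\mathcal O_\omega$" and "$j\notin\mathcal O_\omega$". Given an oracle machine, let Prover name a halting computation. Refuter selects one of its oracle answers, if there are any, and they play the Büchi game for that answer. Prover wins exactly when the machine halts with oracle $\mathcal O_\omega$. So the Turing jump of $\mathcal O_\omega$ reduces to $W$. ∎

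### D. When Only Winning Counts

**Proposition 4.** *For an admissible family, the relation $\sup_\sigma\inf_\tau\Pr(\text{Alice wins})>c$ is in $\Pi^1_1$. It is $\Pi^1_1$-complete for the positions of Lemma 1.*

*Proof.* Let $g$ now be 1 once Alice has won and 0 otherwise. Lemma 3 holds with the same proof. Since $g$ never decreases, it is enough that $\varphi\le g$ once on each branch. Indeed, optional stopping at the first such time gives $\varphi(\beta_0)\le\mathbb E g_\infty$. So Prover need only reach one marked round. This is an open game with arithmetical rules, and winning it is a $\Pi^1_1$ property.

For hardness, use the script in which Bob supplies $f$ and Alice wins if $\Phi_e^{\emptyset,f}$ halts. ∎

## VI. Discussion

### A. Consequences for Computational Theories of Games

The effect of hidden information depends on how a draw is scored. If Alice cares only about winning, the problem is $\Pi^1_1$-complete with or without hidden cards. If she also cares about not losing, Bob's private information raises the complexity from $\mathcal O_\omega$ to $\Game\Pi^0_2$.

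The two cases also differ under approximation. Without secrets, finitely many hyperjumps suffice for each fixed precision. With the ticket, even $\mathcal O_\omega$ cannot approximate the value to within $1/5$.

Theorem 2 applies to any admissible game, whatever its cards. The following conjecture, in the spirit of the transition-computability conjecture of [1], would make $\Game\Pi^0_2$ the exact complexity of evaluating *Magic*.

**Conjecture 1.** *The family of all two-player* Magic *positions is admissible.*

### B. Real-world Playability and Legality

The construction uses only Legacy-legal cards. Our theorems concern positions and do not depend on how they arise. We expect that two cooperating players can reach them with the unlimited-mana, copying and editing routine of [1]. We make no claim against an uncooperative opponent, since Alice must own two of the cards.

Theorem 1 survives tournament scoring, with three points for a win, one for a draw and none for a loss. The same proof gives the values $1$ and $1/2$.

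The *Comprehensive Rules* [16] declare a loop of mandatory actions a draw, and [1] applies this to a machine that never halts. Our convention extends that treatment to endless play with choices. The Lynxes keep accumulating counters, so our positions never cycle through a repeated state. We do not model time limits or the discretion of judges.

## VII. Conclusion

With endless play scored as a draw, the location of one hidden card makes the value of a *Magic* position $\Game\Pi^0_2$-hard to approximate, and no admissible family is harder. When the opponent has no private information, the exact bound for admissible families is $\mathcal O_\omega$. Whether the full card pool is admissible remains open.
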